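\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{\bf Reinforcement Learning for Stochastic LQ Control with Scalar Gaussian Multiplicative Noise: Sharp Error Bounds from Chosen Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}
We study policy iteration for a mean-square stabilizable discrete-time system with a scalar Gaussian multiplicative noise and known positive definite weights. The learner knows only a rough bound on the system matrices and is given no stabilizer. It chooses state-input pairs and observes the next state exactly. Let $\kappa$ be the norm of the Riccati solution relative to the weights. We prove that $O(\kappa^2\varepsilon^{-1}\log(8/\delta))$ transitions give, with probability $1-\delta$, a stabilizer whose relative excess cost is at most $\varepsilon\le1$. The dimension enters only through an additional preliminary stage of nearly linear length. A matching lower bound for the leading term holds with three states, for $\kappa\ge8$ and small $\varepsilon,\delta$. We also find the exact asymptotic minimax constant, taken over all dimensions and coefficient bounds: the expected relative excess cost after $N$ transitions, truncated at one, is $\frac32\kappa(\kappa-1)/N$. For several noises with a known kurtosis bound, a second algorithm has a leading term of the same order in $\kappa,\varepsilon,\delta$, which depends on the number of noises but not on the dimension.

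\section{Introduction}

Reinforcement learning (RL) replaces knowledge of a system by experiments on it. A convergence theorem for an RL algorithm therefore raises two further questions: how many experiments are needed, and could another algorithm use fewer? For finite Markov decision processes, Azar et al.\ \cite{azar} answered both up to logarithmic factors, including the dependence on the effective horizon.

Linear quadratic (LQ) control is the basic test case with continuous states. For additive noise, Mania et al.\ \cite{mania} showed that the loss of the certainty-equivalent controller is quadratic in the model error. Simchowitz and Foster \cite{sf} expressed such bounds through the norm of the Riccati solution, and Wagenmaker et al.\ \cite{wsj} proved local minimax optimality up to constants.

With multiplicative noise, stability itself depends on the noise statistics. The model-based theory is classical \cite{dek}, and Damm and Hinrichsen \cite{dh} extended the Newton iteration of Hewer \cite{hewer} to stochastic Riccati equations. Li, Li, Li and Zhang \cite{src} formulated policy iteration through a Bellman identity on short trajectories. Their main theorem states that the iterates converge to the solution of the stochastic algebraic Riccati equation (SARE). It requires a stabilizing initial gain and exact expectations, and its improvement step contains the system matrices. The sample averages used to implement the algorithm are not covered by the theorem.

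Other works relax some of these requirements. Pang and Jiang \cite{pang} proved robustness of policy iteration to small errors, and Coppens and Patrinos \cite{cpq} gave a data-driven version based on Q-functions. Gravell et al.\ \cite{gravell} analyzed policy gradient methods, and Du et al.\ \cite{du} proved convergence of Q-learning from samples of the random coefficients. Lamperski \cite{lamp} removed the initial stabilizer by gradually raising a discount factor. Cao et al.\ \cite{cao} recently developed a related method for continuous-time systems with multiplicative noise. Xing et al.\ \cite{xing} obtained finite-sample bounds for identification.

The closest finite-sample result for control is that of Coppens and Patrinos \cite{cp}, which extends \cite{csp}. They identify the second-moment dynamics by least squares and construct a robust gain that is stabilizing with high probability and has loss $O(1/N)$ after $N$ samples. The order $1/N$ is thus known. To our knowledge, the optimal coefficient of $1/N$ has not been determined, even up to its order in the horizon. We determine it for the model of \cite{src}, under the same assumptions on the system and the weights.

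Our contributions are the following. In all of them, the learner chooses state-input pairs, observes successors exactly, and knows a bound on the coefficients, which enters only logarithmically.

(1) We extend the convergence theorem of \cite{src} to sampled data, unknown system matrices and an arbitrary initial gain. After a preliminary stage, $L\ge256\kappa^2\log(8/\delta)$ transitions give a stabilizer with relative excess cost at most $48\kappa^2\log(8/\delta)/L$, with probability $1-\delta$ (Theorem \ref{t2}).

(2) This order cannot be improved when there are at least three states, $\kappa\ge8$, and the accuracy and failure probability are small. For large $\kappa$, merely finding a stabilizer requires a number of transitions of order $\kappa^2$ (Theorem \ref{t4}).

(3) The asymptotic minimax constant over all dimensions and coefficient bounds equals $\frac32\kappa(\kappa-1)$ for every $\kappa>1$, and our algorithm attains it (Theorems \ref{t2} and \ref{t4}).

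(4) For any fixed number of noises with bounded kurtosis and unknown directions, the leading term remains independent of the dimension (Theorem \ref{t3}).

Section 2 formulates the problem. Section 3 analyzes policy iteration with inexact moments, and Section 4 implements it from data. Section 5 treats several noises. Section 6 proves the lower bounds by three examples, and Section 7 concludes.

Notation: A prime denotes transposition, and $e_i$ is the $i$-th coordinate vector. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. Symmetric matrices are compared in the semidefinite order. The symbol $c_0$ denotes a sufficiently large absolute constant, which may change between occurrences.

\section{Problem Statement}

Consider the system
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t+(Cx_t+Du_t)\sigma w_t,
\end{equation}
where $x_t\in\R^n$, $u_t\in\R^m$, and the $w_t$ are independent standard Gaussian variables. Put $d=n+m$ and $z_t=(x_t',u_t')'$. Then
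\begin{equation}\label{sys2}
x_{t+1}=M_tz_t,
\end{equation}
with $M_t=F+w_tG$, $F=[A\ \ B]$ and $G=\sigma[C\ \ D]$. Sections 2 and 3 use only that the $M_t$ are independent copies of a random matrix $M$ with finite second moments.

\begin{definition}
A gain $K\in\R^{m\times n}$ is a stabilizer if $u_t=Kx_t$ gives $\E|x_t|^2\to0$ for every initial state.
\end{definition}

\begin{assumption}\label{a1}
A stabilizer exists.
\end{assumption}

A trajectory is admissible if $x_0$ is deterministic, $u_t$ depends only on $M_0,\dots,M_{t-1}$, and $\sum_t\E|z_t|^2<\infty$. Its cost is
\[
J=\E\sum_{t\ge0}(x_t'Qx_t+2u_t'Sx_t+u_t'Ru_t).
\]

\begin{assumption}\label{a2}
The weights are known, $R>0$, and $Q_0:=Q-S'R^{-1}S>0$.
\end{assumption}

In the known coordinates $Q_0^{1/2}x$ and $R^{1/2}(u+R^{-1}Sx)$, the stage cost is $|z|^2$. We use these coordinates from now on.

A \emph{moment map} is a map $X\mapsto\sum_jY_j'XY_j$ with finitely many $Y_j\in\R^{n\times d}$. Expanding $M$ in orthonormal scalar random variables shows that $\cA(X)=\E[M'XM]$ is one. For any moment map $\cA$, write
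\[
\cA_K(X)=\begin{bmatrix}I\\K\end{bmatrix}'\cA(X)\begin{bmatrix}I\\K\end{bmatrix},\qquad Q_K=I+K'K.
\]
We say that $K$ stabilizes $\cA$ if $\cA_K$ has spectral radius below one. For the true moment map, this agrees with Definition 1. For $X\ge0$, completing the square defines matrices $\cR_\cA(X)$ and $\cK_\cA(X)$ by
\begin{equation}\label{square}
z'(I+\cA(X))z=x'\cR_\cA(X)x+(u-\cK_\cA(X)x)'H(u-\cK_\cA(X)x),
\end{equation}
where $H$ is the lower right $m\times m$ block of $I+\cA(X)$. Thus $\cR_\cA(X)\le Q_K+\cA_K(X)$, with equality at $K=\cK_\cA(X)$. The following facts are standard \cite{dek,dh}.

\begin{lemma}\label{l1}
A gain $K$ stabilizes a moment map $\cA$ if and only if $\cA_K(X)<X$ for some $X>0$. In that case $(\mathrm{Id}-\cA_K)^{-1}$ preserves the semidefinite order, and the cost matrix of $K$ is $P_K=(\mathrm{Id}-\cA_K)^{-1}Q_K$. If a stabilizer exists, the SARE $P=\cR_\cA(P)$ has exactly one solution $P\ge0$. The gain $K^*=\cK_\cA(P)$ is a stabilizer, and $I\le P=P_{K^*}\le P_K$ for every stabilizer $K$.
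\end{lemma}

\begin{definition}
The effective horizon of the system is $\kappa=\|P\|$. The relative excess cost of a stabilizer $K$ is
\[
\cE(K)=\max_{x\ne0}\frac{x'P_Kx}{x'Px}-1.
\]
We set $\cE=\infty$ for any other gain, and also when an algorithm returns no gain.
\end{definition}

In the original coordinates, $\kappa=\lambda_{\max}(Q_0^{-1}P)$. The name reflects the inequality $\cA_{K^*}(P)\le(1-1/\kappa)P$.

One \emph{transition} consists of choosing a probe $z\in\R^d$, possibly using earlier observations, and observing $Mz$ for a fresh copy of $M$. The noise itself is not observed. As in the implementation of \cite{src}, the system can be restarted from chosen states.

\begin{problem}\label{p1}
Given the weights and a number $b\ge2$ with $\cA(I)\le bI$, find from as few transitions as possible a gain $K$ such that $\cE(K)\le\varepsilon$ with probability at least $1-\delta$.
\end{problem}

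\section{Reinforcement Learning with Inexact Moments}

Algorithm 1 takes as input a moment map $\hA$, which will later be built from data. When $\hA=\cA$ and $\gamma=1$, its evaluation and improvement steps are those of \cite{src}. The use of a rising discount factor follows the idea of \cite{lamp}.

\begin{table}[H]
\centering
\begin{tabular}{p{0.93\textwidth}}
\toprule
\textbf{Algorithm 1} \emph{Policy Iteration from an Arbitrary Gain}\\
\midrule
1: \textbf{Initialization:} Choose any $K^{(0)}$ and a tolerance $\rho>0$. Set $\gamma=(1+\|\hA_{K^{(0)}}(I)\|)^{-1}$.\\
2: For $i=0,1,\dots$, do:\\
3: \textbf{Policy Evaluation:} Solve $P^{(i+1)}=Q_{K^{(i)}}+\gamma\hA_{K^{(i)}}(P^{(i+1)})$.\\
4: \textbf{Policy Improvement:} Set $K^{(i+1)}=\cK_{\gamma\hA}(P^{(i+1)})$ and $\Delta=P^{(i+1)}-\cR_{\gamma\hA}(P^{(i+1)})$.\\
5: If $\gamma=1$ and $\|\Delta\|\le\rho$, return $(P^{(i+1)},K^{(i+1)})$.\\
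6: If $\|\Delta\|\le\frac12$, replace $\gamma$ by $\min\{1,\gamma+\gamma/(2\|P^{(i+1)}\|)\}$.\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{l2}
Suppose that $\hA$ has a stabilizer, and let $\widehat P$ solve its SARE. Then Algorithm 1 is well defined, satisfies $\Delta\ge0$ at each step, and stops. If line 5 is omitted, $\gamma$ reaches one after finitely many steps, all later gains stabilize $\hA$, and $(P^{(i)},K^{(i)})\to(\widehat P,\cK_{\hA}(\widehat P))$.
\end{lemma}

\begin{proof}
For $\gamma\le1$, let $P_\gamma\le\widehat P$ and $K_\gamma$ be the Riccati solution and optimal gain of $\gamma\hA$. The initial gain stabilizes the initial map $\gamma\hA$, by Lemma \ref{l1} with $X=I$.

Suppose that $K^{(i)}$ stabilizes $\gamma\hA$, and put $X=P^{(i+1)}$ and $K=K^{(i+1)}$. Then
\begin{equation}\label{improve}
Q_K+\gamma\hA_K(X)=\cR_{\gamma\hA}(X)\le X,
\end{equation}
so $\Delta\ge0$. The discount $\gamma^+$ of the next step satisfies
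\[
\gamma^+\hA_K(X)\le\Big(1+\frac1{2\|X\|}\Big)(X-Q_K)\le X-\tfrac12Q_K.
\]
Hence $K$ stabilizes $\gamma^+\hA$, and the algorithm is well defined by induction.

If $\gamma^+=\gamma$, then \eqref{improve} shows that the next value satisfies $X^+\le X$. Consequently $X^+=Q_K+\gamma\hA_K(X^+)\le\cR_{\gamma\hA}(X)$, which gives
\[
0\le X^+-P_\gamma\le\gamma\hA_{K_\gamma}(X-P_\gamma),\qquad \Delta\le X-X^+.
\]
While $\gamma$ stays fixed, the values therefore tend geometrically to $P_\gamma$, and $\Delta$ tends to zero.

When $\|\Delta\|\le\frac12$, we have $X\le\frac32Q_{K_\gamma}+\gamma\hA_{K_\gamma}(X)$, so $X\le\frac32\widehat P$. Line 6 then either sets $\gamma=1$ or multiplies $\gamma$ by at least $1+1/(3\|\widehat P\|)$. Thus $\gamma$ reaches one, and the claims follow.
\end{proof}

We next determine how errors in the moments affect the result. The learned gain turns out to be exactly optimal for the true dynamics with a perturbed cost. We then apply a refinement of the argument behind the Kantorovich inequality in the space of trajectories.

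\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold. Suppose that a moment map $\hA$ satisfies
\begin{equation}\label{sand}
(1-\alpha)\cA(X)-\tau\|X\|I\le\hA(X)\le(1+\beta)\cA(X)+\tau\|X\|I\qquad\text{for all }X\ge0,
\end{equation}
with $\alpha,\beta,\tau\ge0$. Put $\mu=(\alpha+\beta)/2$ and $\eta=\max\{\alpha,\beta\}+2\tau$, and assume $\kappa\eta\le\frac14$. Then Lemma \ref{l2} applies. Let $(X,K)$ be the limit of the iteration, or the pair returned with a tolerance $\rho\le\tau$. Then $K$ stabilizes the true system,
\begin{equation}\label{Perr}
(1-2\kappa\eta)P\le X\le(1+2\kappa\eta)P,
\end{equation}
and
\begin{equation}\label{Kerr}
\cE(K)\le\frac{\kappa(\mu+2\tau)\big((\kappa-1)\mu+2\kappa\tau\big)}{(1-\kappa\eta)(1-2\kappa\eta)}\le3\kappa^2\eta^2.
\end{equation}
\end{theorem}

\begin{proof}
Step 1: An upper bound for $X$.

Since $\cA_{K^*}(P)=P-Q_{K^*}$ and $P\le\kappa Q_{K^*}$, \eqref{sand} gives
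\[
P-\hA_{K^*}(P)\ge(1-\kappa\beta-\kappa\tau)Q_{K^*}>0.
\]
Thus $K^*$ stabilizes $\hA$, and Lemma \ref{l2} applies. In both cases of the statement, $K=\cK_{\hA}(X)$ and $\Delta=X-\cR_{\hA}(X)$ lies between $0$ and $\tau I$. Hence $X-\hA_{K^*}(X)\le(1+\tau)Q_{K^*}$, and Lemma \ref{l1} yields
\begin{equation}\label{upper}
I\le X\le\frac{1+\tau}{1-\kappa\beta-\kappa\tau}P\le\frac{P}{1-\kappa\eta}.
\end{equation}
Put $h=\kappa/(1-\kappa\eta)$. Then $1\le\|X\|\le h$ and $h\eta\le\frac43\kappa\eta\le\frac13$.

Step 2: Stability of the true closed loop.

Let $W=\hA(X)-\cA(X)+\mathrm{diag}(\Delta,0)$. By \eqref{sand} and \eqref{square}, there is $\widehat H>0$ such that
\begin{gather}
-\alpha\cA(X)-2h\tau I\le W\le\beta\cA(X)+2h\tau I,\label{W1}\\
z'(I+W+\cA(X))z=x'Xx+(u-Kx)'\widehat H(u-Kx).\label{W2}
\end{gather}
Taking $u=Kx$ gives $X\ge(1-2h\tau)Q_K+(1-\alpha)\cA_K(X)$. Therefore
\[
(1-\alpha)(X-\cA_K(X))\ge(1-2h\tau-h\alpha)I>0,
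\]
and $K$ stabilizes $\cA$.

Step 3: The excess cost.

On the linear space of admissible trajectories of the true system, consider the quadratic forms
\[
J(z)=\sum_t\E|z_t|^2,\qquad J_1(z)=J(z)-|x_0|^2,\qquad J_W(z)=\sum_t\E[z_t'Wz_t].
\]
We use the same symbols with two arguments for their bilinear forms. Because $\sum_t\E[z_t'\cA(X)z_t]=\sum_{t\ge1}\E[x_t'Xx_t]\le hJ_1(z)$, \eqref{W1} implies
\begin{equation}\label{forms}
-h(\alpha J_1+2\tau J)\le J_W\le h(\beta J_1+2\tau J).
\end{equation}

Fix $x_0\ne0$ and put $V=x_0'Px_0$. Let $\hat z$ and $z^*$ be the trajectories from $x_0$ under $K$ and $K^*$. Summing \eqref{W2} along trajectories shows that $\hat z$ minimizes $J+J_W$ among those starting at $x_0$, with minimum $x_0'Xx_0$. In particular,
\[
x_0'Xx_0\ge(1-h\eta)J(\hat z)\ge(1-h\eta)V.
\]
Together with \eqref{upper}, this proves \eqref{Perr}.

Likewise, $z^*$ minimizes $J$. The difference $v=\hat z-z^*$ starts at zero, so the two optimality conditions give $J(z^*,v)=0$ and $(J+J_W)(\hat z,v)=0$. Hence
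\[
J(\hat z)=V+J(v),\qquad J_1(\hat z,v)=J(\hat z,v)=J(v)=-J_W(\hat z,v).
\]
Put $c=h(\beta-\alpha)/2$ and $s=h(\mu+2\tau)$. By \eqref{forms}, the form $cJ_1-J_W$ is bounded in absolute value by the nonnegative form $\Gamma=h(\mu J_1+2\tau J)$. Polarization then gives
\[
(1+c)^2J(v)^2=\big((cJ_1-J_W)(\hat z,v)\big)^2\le\Gamma(\hat z)\Gamma(v).
\]
Here $\Gamma(v)=sJ(v)$. Since $|x_0|^2\ge V/\kappa$, we also have $\Gamma(\hat z)\le sJ(v)+(s-h\mu/\kappa)V$. It follows that
\[
\big((1+c)^2-s^2\big)J(v)\le s(s-h\mu/\kappa)V.
\]
The coefficient on the left equals $(1-h\alpha-2h\tau)(1+h\beta+2h\tau)$, which is at least $1-h\eta$. Substituting $h$ and $s$ and maximizing $J(v)/V$ over $x_0$ proves the first bound in \eqref{Kerr}. Its numerator is at most $\kappa^2\eta^2$ and its denominator is at least $3/8$, which proves the second.
\end{proof}

\begin{remark}
With exact moments, $\alpha=\beta=\tau=0$ and the limit is $(P,K^*)$. This is the conclusion of the main theorem of \cite{src}, for an arbitrary initial gain. With inexact moments, the intermediate gains need not stabilize the true system, but they are never applied to it.
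\end{remark}

\section{Implementation from Sampled Transitions}

We now return to system \eqref{sys}. A transition shows the action of the random matrix on one vector only. After a preliminary stage, however, this is enough to recover the whole matrix.

\begin{lemma}\label{l3}
Let $L\ge2$ and $0<\delta<1$. There is a procedure that makes at most $c_0d\log^2(bdL/\delta)$ preliminary transitions, followed by $L$ transitions with coefficient matrices $M_1,\dots,M_L$, and returns matrices $\widetilde M_k$ such that
\begin{equation}\label{rec}
\frac1L\sum_{k=1}^L\|\widetilde M_k-M_k\|^2\le\frac1{2L^2}
\end{equation}
with probability at least $1-\delta/2$. If $\mathrm{rank}\,G\ne1$, then $4d$ preliminary transitions suffice, $b$ is not used, and $\widetilde M_k=M_k$ almost surely.
\end{lemma}

\begin{proof}
The affine hull of two observations at a probe $z$ is almost surely $Fz+\R Gz$. Probe each $e_i$ twice. This reveals the spaces $\R Ge_i$, and hence the rank of $G$. If $G=0$, it reveals $M_k=F$.

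Case 1: $\mathrm{rank}\,G\ge2$. Renumber the coordinates so that $Ge_1$ and $Ge_2$ are independent. For each $i$ with $Ge_i\ne0$, choose $j(i)\in\{1,2\}$ such that $Ge_i$ and $Ge_{j(i)}$ are independent, and probe $e_i+e_{j(i)}$ twice.

Suppose that a matrix $Y$ satisfies $Yz\in\R Gz$ at all these probes. Write $Ye_i=a_iGe_i$. The probe $e_i+e_{j(i)}$ forces $a_i=a_{j(i)}$. Since $j(1)=2$, it follows that $Y\in\R G$. Thus the known affine constraints $Zz\in Fz+\R Gz$ on a matrix $Z$ have exactly the line $F+\R G$ as their solution set.

Now probe $e_1$ a further $L$ times. Since $Ge_1\ne0$, the matrix $M_k$ is the unique point of this line whose first column is the observed vector.

Case 2: $\mathrm{rank}\,G=1$. Write $G=gv'$, where $g$ is a known unit vector and $|v|^2\le b$. The sample variance of $r+1$ observations of $g'Mz$ is distributed as $(v'z)^2\chi_r^2/r$. By the Chernoff bound, it is within a factor two of $(v'z)^2$ except with probability $2e^{-r/11}$. Suppose that all variance estimates below have this accuracy.

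Estimate the variance at each $e_i$, and renumber so that $e_1$ has the largest estimate. Then $t_i=v_i/v_1\in[-2,2]$. Given an interval $[a_-,a_+]$ containing $t_i$, estimate the variances $v_1^2(t_i-a_\pm)^2$ at the probes $e_i-a_\pm e_1$. If the estimate for $a_-$ is not larger, then $t_i-a_-\le2(a_+-t_i)$, and we discard the right third of the interval. Otherwise we discard the left third. After $T$ rounds, the midpoint $c_i$ satisfies $|c_i-t_i|\le2(2/3)^T$.

For each $i\ge2$, probe $z_i=e_i-c_ie_1$ once more, obtaining $y_i$. Then probe $e_1$ a further $L$ times, and define $\widetilde M_k$ by
\[
\widetilde M_ke_1=M_ke_1,\qquad \widetilde M_kz_i=y_i\quad(i\ge2).
\]
For $i\ge2$, the $i$-th column of $\widetilde M_k-M_k$ is $Gz_i$ times a difference of two independent standard Gaussian variables. Conditionally on the $c_i$, we thus have $\E\|\widetilde M_k-M_k\|_F^2\le8bd(2/3)^{2T}$.

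For a suitable $T=O(\log(bdL/\delta))$, Markov's inequality gives \eqref{rec} except with probability $\delta/4$. There are at most $d(2T+1)$ variance estimates. For a suitable $r=O(\log(dT/\delta))$, all are accurate except with probability $\delta/4$. Counting the transitions completes the proof.
\end{proof}

We run Algorithm 1 with
\begin{equation}\label{emp}
\hA(X)=\frac1L\sum_{k=1}^L\widetilde M_k'X\widetilde M_k,\qquad\rho=\frac1L.
\end{equation}
Policy evaluation is then a one-step Bellman identity averaged over $L$ successors. All iterations share the same data, and $\kappa$ is not an input. Our main result is as follows.

\begin{theorem}\label{t2}
Let system \eqref{sys} satisfy Assumptions \ref{a1} and \ref{a2}, in the setting of Problem \ref{p1}. Run Algorithm 1 with \eqref{emp} from any initial gain.

(i) Let $0<\delta<1$, $\ell=\log(8/\delta)$ and $L\ge256\kappa^2\ell$. With probability at least $1-\delta$, the algorithm returns a pair $(X,K)$ such that $K$ is a stabilizer and
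\[
\big(1-8\kappa\sqrt{\ell/L}\big)P\le X\le\big(1+8\kappa\sqrt{\ell/L}\big)P,\qquad \cE(K)\le\frac{48\kappa^2\ell}{L}.
\]
On the same event, the iteration without line 5 converges to a pair with these properties.

(ii) With $\delta=L^{-2}$ and $L\to\infty$,
\[
\E\min\{\cE(K),1\}\le\frac{\frac32\kappa(\kappa-1)+o(1)}{L},
\]
where the term $o(1)$ is uniform over all systems with $\kappa$ below a given bound.
\end{theorem}

\begin{proof}
Write $M_k=F+w_kG$, and put
\[
a_1=\frac1L\sum_kw_k,\qquad a_2=\frac1L\sum_kw_k^2-1,\qquad\bar\mu=\sqrt{a_1^2+a_2^2/4}.
\]
Let $\bar\cA$ be the average in \eqref{emp} with $M_k$ in place of $\widetilde M_k$. For $f=y'Fz$ and $g=y'Gz$,
\[
z'\cA(yy')z=f^2+g^2,\qquad z'(\bar\cA-\cA)(yy')z=2a_1fg+a_2g^2.
\]
The last form in $(f,g)$ has eigenvalues $\lambda_\pm=a_2/2\pm\bar\mu$, with $\lambda_-\le0\le\lambda_+$. By linearity,
\begin{equation}\label{bar}
(1+\lambda_-)\cA(X)\le\bar\cA(X)\le(1+\lambda_+)\cA(X)\qquad(X\ge0).
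\end{equation}

Put $r=\sqrt{\ell/L}\le1/16$. The Gaussian tail bound and the chi-square bound of \cite[Lemma 1]{lm} state that each of the inequalities $|a_1|\le\sqrt2r$ and $|a_2|\le2r+2r^2$ fails with probability at most $2e^{-\ell}$. Hence, with probability at least $1-\delta$, both \eqref{rec} and $\bar\mu\le1.8r$ hold.

On this event, apply
\[
(1-1/L)|p|^2-L|q|^2\le|p+q|^2\le(1+1/L)|p|^2+(1+L)|q|^2
\]
to $p=X^{1/2}M_kz$ and $q=X^{1/2}(\widetilde M_k-M_k)z$, and average over $k$. With \eqref{bar}, this proves \eqref{sand} for
\[
\alpha=-\lambda_-+1/L,\qquad\beta=\lambda_++2/L,\qquad\tau=1/L.
\]
Thus $\mu\le\bar\mu+2/L$ and $\eta\le2\bar\mu+4/L\le4r\le1/(4\kappa)$. Theorem \ref{t1} proves (i).

For (ii), we have $\kappa r\to0$. On the same event, \eqref{Kerr} gives
\[
\cE(K)\le(1+o(1))\,\kappa\,(\bar\mu+4/L)\big((\kappa-1)\bar\mu+4\kappa/L\big).
\]
The claim follows because $\E\bar\mu^2=3/(2L)$ and the complementary event has probability at most $L^{-2}$.
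\end{proof}

\begin{remark}
For $\varepsilon\le1$, Problem \ref{p1} is thus solved with
\[
O\Big(\frac{\kappa^2\log(8/\delta)}{\varepsilon}+d\log^2\frac{bd\kappa}{\varepsilon\delta}\Big)
\]
transitions. The second term can be replaced by $4d$ unless $G$ has rank one.
\end{remark}

\section{An RL Algorithm for Systems with Several Noises}

With several noises, one transition need not determine the coefficient matrix. We show that the leading term is nevertheless independent of the dimension. Consider \eqref{sys2} under the following condition.

\begin{assumption}\label{a3}
The matrix $M$ takes values in an unknown linear space $\cV\subset\R^{n\times d}$ of dimension at most $s$, where $s\ge1$. For a known $\nu\ge1$ and all $y,z$, we have $\E(y'Mz)^4\le\nu\,(\E(y'Mz)^2)^2$.
\end{assumption}

A system with $r$ jointly Gaussian noises satisfies this with $s=r+1$ and $\nu=3$.

Let $\Omega$ be the set of pairs $\omega=(y,z)$ of unit vectors in $\R^n\times\R^d$. Write $Y(\omega)=y'Yz$ and $q(\omega)=\E[M(\omega)^2]$. For a linear space $\cW$ of matrices, let $\Sigma(\cW)$ be the convex cone of functions $\sum_jY_j(\omega)^2$ with $Y_j\in\cW$. This cone is closed, since it is the image of a semidefinite cone under a linear map that annihilates no nonzero element of that cone. Each such function determines a moment map $X\mapsto\sum_jY_j'XY_j$.

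We use the theorem of Kiefer and Wolfowitz \cite{kw} in the following form. For a space of continuous functions on $\Omega$ of dimension at most $k$, there is a finitely supported probability measure $\pi$, called a design, such that
\begin{equation}\label{KW}
\|f\|_\infty\le\sqrt k\,\|f\|_{L^2(\pi)}\qquad\text{for every $f$ in the space.}
\end{equation}

\begin{lemma}\label{l4}
Let Assumption \ref{a3} hold. Let $\cW$ and a positive continuous function $p\ge q$ be given, and put $k=\max\{1,(\dim\cW)^2\}$. Suppose that $|q-q_0|\le\theta p$ for some $q_0\in\Sigma(\cW)$. If $\ell\ge1$ and $L\ge9\ell$, then $L$ transitions give $\hat q\in\Sigma(\cW)$ such that, with probability at least $1-e^{-\ell}$,
\[
|\hat q-q|\le k\big(27\sqrt{\nu\ell/L}+2\theta\big)p\quad\text{on }\Omega.
\]
\end{lemma}

\begin{proof}
Take a design $\pi$ for the span of $\Sigma(\cW)/p$, and let $\phi$ be the vector of functions in an orthonormal basis of this span in $L^2(\pi)$. Draw $\omega=(y,z)$ from $\pi$, probe $z$, and form $U=M(\omega)^2\phi(\omega)/p(\omega)$. Then $\E U$ is the coefficient vector of the orthogonal projection of $q/p$ on the span, and $\E|U|^2\le\nu k$.

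We apply the standard median selection rule \cite{hs}. Form $\lceil8\ell\rceil$ groups of equal size, at least $L/(18\ell)$, and put $r=9\sqrt{\nu k\ell/L}$. By Chebyshev's inequality, each group mean is within $r$ of $\E U$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\ell}$. Select a group mean that is within $2r$ of more than half of the group means. On this event, such a mean exists and is within $3r$ of $\E U$.

The function with these coefficients is within $3r+\theta$ of $q_0/p$ in $L^2(\pi)$. So is its projection $\hat q/p$ on the closed convex cone $\Sigma(\cW)/p$. By \eqref{KW}, $|\hat q-q|/p\le\sqrt k(3r+\theta)+\theta$, which proves the claim.
\end{proof}

The next lemma will confine the estimation to a space of small dimension. For $\zeta=0$, it bounds the dimension of the reflexive closure of $\cV$. Ambrozie et al.\ \cite{akm} proved the sharp bound $s(s+1)/2$ for that dimension over algebraically closed fields. We need a real version that tolerates errors uniformly in $\cV$. The idea of perturbing a vector at which $\dim\cV z$ is maximal comes from the theory of locally linearly dependent operators \cite{bs}.

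\begin{lemma}\label{l5}
Let $\dim\cV\le s$ and $\zeta^2<1/(10d^3)$. Suppose that $|y'Yz|\le\zeta\|Y\|_F$ whenever $Y\in\cW$, $(y,z)\in\Omega$ and $y\perp\cV z$. Then $\dim\cW\le s(s+1)$.
\end{lemma}

\begin{proof}
For unit vectors $y,z$ and $Y\in\cW$ with $\|Y\|_F=1$, the hypothesis gives
\begin{equation}\label{dist}
\mathrm{dist}(Yz,\cV z)\le\zeta,\qquad\mathrm{dist}(Y'y,\cV'y)\le\zeta.
\end{equation}
Let $r=\max_z\dim\cV z\le\min\{s,n\}$. Choose $G_1,\dots,G_r\in\cV$ such that the exterior product $\Psi(z)=G_1z\wedge\dots\wedge G_rz$ is not identically zero, with $\Psi=1$ if $r=0$. Scale it so that its maximal norm on the unit sphere is one, attained at $z_0$. Wherever $\Psi(z)\ne0$, its factors span $\cV z$. Let $y_1,\dots,y_r$ be an orthonormal basis of $\cV z_0$.

Suppose that $\dim\cW>s(s+1)\ge r+rs$. Then some $Y\in\cW$ with $\|Y\|_F=1$ satisfies $Yz_0\perp\cV z_0$ and $Y'y_i\perp\cV'y_i$ for all $i$. By \eqref{dist},
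\[
|Yz_0|\le\zeta,\qquad|Y'y_i|\le\zeta,\qquad|Yz\wedge\Psi(z)|\le\zeta\quad(|z|=1).
\]
Take a unit vector $v\perp z_0$. Along $z=z_0\cos t+v\sin t$, the functions $Yz\wedge\Psi(z)$ and $\Psi(z)$ are trigonometric polynomials of degrees at most $r+1$ and $r$. By Bernstein's inequality, their derivatives have norms at most $(r+1)\zeta$ and $r$. The product rule at $t=0$ gives
\[
\mathrm{dist}(Yv,\cV z_0)=|Yv\wedge\Psi(z_0)|\le(2r+1)\zeta.
\]
Splitting the range of $Y$ into $\cV z_0$ and its orthogonal complement, we obtain
\[
1=\|Y\|_F^2\le r\zeta^2+d(2r+1)^2\zeta^2\le10d^3\zeta^2,
\]
a contradiction.
\end{proof}

Algorithm 2 first learns $q$ up to a constant factor at successively finer scales. It then spends $L$ transitions on the space that this estimate singles out.

\begin{table}[H]
\centering
\begin{tabular}{p{0.93\textwidth}}
\toprule
\textbf{Algorithm 2} \emph{Policy Iteration with Unknown Noise Directions}\\
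\midrule
1: \textbf{Initialization:} Set $\lambda=b$, $p=2b$ and $T=\lceil\log_2(50bd^8L)\rceil$.\\
2: Repeat $T$ times: obtain $\hat q$ from Lemma \ref{l4} for the space $\R^{n\times d}$, with $\theta=0$, error at most $p/12$ and failure probability $\delta/(2T)$. Set $p\leftarrow\frac32(\hat q+\lambda)$, and then $\lambda\leftarrow\lambda/2$.\\
3: Take a design $\pi$ for the span of $\Sigma(\R^{n\times d})/p$. Diagonalize the form $Y\mapsto\int Y(\omega)^2p(\omega)^{-1}d\pi$ in the Frobenius inner product. Let $\cW$ be spanned by the eigenvectors with eigenvalue at most $nL$.\\
4: Obtain $\hat q$ from Lemma \ref{l4} with $\cW$, the weight $p+1/n$, $\ell=\log(8/\delta)$ and $L$ transitions.\\
5: Run Algorithm 1 with the moment map of $\hat q$ and $\rho=1/L$.\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{t3}
Let Assumptions \ref{a1}--\ref{a3} hold, in the setting of Problem \ref{p1}. Let $0<\delta<1$, $\ell=\log(8/\delta)$ and $L\ge c_0\nu s^8\kappa^2\ell$. Algorithm 2 uses at most $L+c_0\nu d^8\log^2(bdL/\delta)$ transitions. With probability at least $1-\delta$, it returns a stabilizer $K$ with
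\[
\cE(K)\le c_0\nu s^8\kappa^2\ell/L.
\]
\end{theorem}

\begin{proof}
Each round of line 2 needs $c_0\nu d^8\log(2T/\delta)$ transitions, which gives the count. We show that successful rounds preserve
\begin{equation}\label{inv}
q+\lambda\le p\le4(q+\lambda).
\end{equation}
This holds initially because $q\le b$. A successful round gives $|\hat q-q|\le(q+\lambda)/3$, so the new $p$ lies between $q+\lambda$ and $2(q+\lambda)$. This implies \eqref{inv} for $\lambda/2$. With probability at least $1-\delta/2$, line 3 is therefore reached with \eqref{inv} and $\lambda\le1/(50d^8L)$.

Let $Y\in\cW$ have $\|Y\|_F=1$, and put $f=Y(\omega)^2/p\ge0$. By \eqref{KW}, $\|f\|_\infty^2\le d^4\|f\|_\infty\int f\,d\pi$, so $f\le d^4nL$. If $y\perp\cV z$, then $q(\omega)=0$ and $p(\omega)\le4\lambda$. At such points,
\[
Y(\omega)^2\le4\lambda d^5L\le\frac{2}{25d^3}.
\]
Lemma \ref{l5} gives $\dim\cW\le2s^2$.

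Let $M_\cW$ be the Frobenius projection of $M$ on $\cW$, and put $q_0=\E[M_\cW(\omega)^2]\in\Sigma(\cW)$. The choice of $\cW$ gives
\[
nL\,\E\|M-M_\cW\|_F^2\le\int\frac qp\,d\pi\le1.
\]
With $\tilde p=p+1/n$, we obtain $|\sqrt q-\sqrt{q_0}|\le\sqrt{\tilde p/L}$, and hence $|q-q_0|\le3\tilde p/\sqrt L$. Except with probability $\delta/8$, Lemma \ref{l4} now yields
\[
|\hat q-q|\le\eta_1\tilde p\le\eta_1(4q+2/n),\qquad\eta_1=132s^4\sqrt{\nu\ell/L}.
\]
Summing over the spectral decomposition of $X\ge0$ proves \eqref{sand} with $\alpha=\beta=4\eta_1$ and $\tau=2\eta_1\ge\rho$. Theorem \ref{t1} with $\eta=8\eta_1$ completes the proof.
\end{proof}

\begin{remark}
Algorithm 2 does not need to know $s$ or $\kappa$. Theorem \ref{t3} concerns the number of transitions only. We do not claim that the designs can be computed in time polynomial in $d$, or that the exponents of $s$ and $d$ are optimal.
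\end{remark}

\section{Examples and Lower Bounds}

In this section, $\kappa$ denotes an upper bound on the effective horizon. Let $\mathcal C(n,m,\kappa,b)$ be the class of stabilizable systems \eqref{sys} with stage cost $|z|^2$, $\|P\|\le\kappa$ and $\cA(I)\le bI$. A learner is any rule, possibly adaptive and randomized, that uses at most $N$ transitions. Define the minimax risk
\[
\mathfrak R_N(n,m,\kappa,b)=\inf_{\text{learners}}\ \sup_{\mathcal C(n,m,\kappa,b)}\E\min\{\cE(K),1\}.
\]

\begin{theorem}\label{t4}
Let $m\ge1$, $b\ge2$ and $0<\delta<1/4$.

(i) Let $n\ge3$, $\kappa\ge8$ and $0<\varepsilon\le1/128$. A learner that achieves $\cE(K)\le\varepsilon$ with probability at least $1-\delta$ throughout $\mathcal C(n,m,\kappa,b)$ must have
\[
N\ge\frac{\kappa^2}{261\,\varepsilon}\log\frac1{4\delta}.
\]
The same bound holds for finding $X$ with $(1-4\sqrt\varepsilon)P\le X\le(1+4\sqrt\varepsilon)P$.

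(ii) Let $n\ge2$ and $\kappa\ge3000$. A learner that returns a stabilizer with probability at least $1-\delta$ throughout the class must have $N\ge5\cdot10^{-6}\kappa^2\log\frac1{4\delta}$.

(iii) For every $\kappa>1$,
\[
\sup_{n,m,b}\ \liminf_{N\to\infty}N\mathfrak R_N=\sup_{n,m,b}\ \limsup_{N\to\infty}N\mathfrak R_N=\tfrac32\kappa(\kappa-1).
\]
\end{theorem}

The three examples below prove the three parts. In each, $M$ is a known affine function of a Gaussian variable $\xi$ with unknown mean and variance, so the system has the form \eqref{sys}. Any learner can then be simulated from $N$ independent copies of $\xi$. Larger dimensions are obtained by adding zero rows and columns to $M$.

We will use the inequality $P_K\ge Q_K+\cA_K(P)$ for stabilizers $K$. Together with \eqref{square} at $X=P$, it gives
\begin{equation}\label{onestep}
\cE(K)\ge\kappa^{-1}x'(K-K^*)'H(K-K^*)x\qquad(|x|=1).
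\end{equation}

In Examples 1 and 2, the two models are $\xi\sim\mathcal N(\pm a,1-a^2)$. Put $\xi_1=(1+\xi)/\sqrt2$ and $\xi_2=(1-\xi)/\sqrt2$. Then
\[
\E\xi_1^2=1\pm a,\qquad\E\xi_2^2=1\mp a,\qquad\E\xi_1\xi_2=0.
\]
The Kullback--Leibler divergence between the two laws is $2a^2/(1-a^2)$. By the Bretagnolle--Huber inequality \cite[Section 2.4]{tsy}, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Identifying the sign with error at most $\delta$ in both models therefore requires
\begin{equation}\label{test}
N\ge\frac{1-a^2}{2a^2}\log\frac1{4\delta}.
\end{equation}

\subsection{Example 1: Near-optimal control}

Let $\gamma=1-2/\kappa$ and $a=\sqrt{128\varepsilon}/\kappa\le1/\kappa$. The three scalar states evolve by
\[
x\mapsto0,\qquad y\mapsto\sqrt\gamma\Big(\xi_1y+\xi_2\frac{x+u}{\sqrt2}\Big),\qquad
\tilde y\mapsto\sqrt\gamma\Big(\xi_2\tilde y+\xi_1\frac{x-u}{\sqrt2}\Big).
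\]
Since $\gamma(1+a)\le1-1/\kappa$, we have $\cA(I)\le I$. The SARE has a diagonal solution, with entries
\[
P_y=\frac1{1-\gamma(1\pm a)}\le\kappa,\qquad P_{\tilde y}=\frac1{1-\gamma(1\mp a)}\le\kappa.
\]
The terms of $z'(I+\cA(P))z$ that involve $x$ or $u$ are
\begin{equation}\label{split}
x^2+u^2+\tfrac12v(x+cu)^2+\tfrac12\tilde v(x-cu)^2,
\end{equation}
where $c=1$, $v=\gamma(1\mp a)P_y$ and $\tilde v=\gamma(1\pm a)P_{\tilde y}$. For any $c$, the minimizer of \eqref{split} is $u=k^*x$, with
\begin{equation}\label{gain}
k^*=-\frac{c(v-\tilde v)}{2H},\qquad H=1+\frac{c^2(v+\tilde v)}2.
\end{equation}
Here $v,\tilde v\le\kappa-1$, so $P_x\le H\le\kappa$. Both models thus belong to the class. Moreover, $v-\tilde v$ has opposite signs in the two models, and
\[
|v-\tilde v|=\frac{2a\gamma(2\gamma-1)}{(1-\gamma)^2-\gamma^2a^2}\ge\frac3{16}a\kappa^2.
\]
If the coefficient of $x$ in $K$ does not have the sign of $k^*$, then \eqref{onestep} gives
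\[
\cE(K)\ge\frac{(v-\tilde v)^2}{4H\kappa}\ge\frac{9a^2\kappa^2}{1024}>\varepsilon.
\]
A successful learner therefore identifies the model, and \eqref{test} gives the bound in (i).

Finally, $P_y=(\kappa/2)/(1\mp r)$ with $r=\gamma a\kappa/2>4\sqrt\varepsilon$. An estimate of $P$ with relative error $4\sqrt\varepsilon$ thus identifies the model as well. This proves (i).

\subsection{Example 2: Stabilization}

Let $a=300/\kappa\le1/10$ and $g^2=(1-a/100)/(1+a)$. The two scalar states evolve by
\[
x\mapsto\xi_1(x+\sqrt a\,u)+\sqrt a\,\xi_2y,\qquad y\mapsto\xi_1u+g\xi_2y.
\]
For $X=\mathrm{diag}(X_1,X_2)$,
\[
z'\cA(X)z=(1\pm a)\big[X_1(x+\sqrt a\,u)^2+X_2u^2\big]+(1\mp a)(aX_1+g^2X_2)y^2.
\]
In particular, $\cA(I)\le2I$. Substitution shows that $Q_K+\cA_K(X)\le X$ holds in the minus model for $K=0$ and $X=\mathrm{diag}(1,300)/a$. It holds in the plus model for $K=(-\sqrt a,0)$ and $X=\mathrm{diag}(6,4)/a$. By Lemma \ref{l1}, both models belong to the class.

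We show that they have no common stabilizer. Suppose that $K$ is one. For the state $\psi=(x,y)'$, the closed loop is $\psi\mapsto\xi_1\Phi\psi+\xi_2y\psi_0$, where
\[
\Phi\psi=(x+\sqrt a\,K\psi,\ K\psi)',\qquad\psi_0=(\sqrt a,g)'.
\]
Define $\psi_t=(x_t,y_t)'=\Phi^t\psi_0$ and $u_t=K\psi_t$. These deterministic sequences are the same in both models. They satisfy $x_t=\sqrt a(1+\sum_{j<t}u_j)$ and $y_{t+1}=u_t$.

In either model, the Lyapunov equation gives
\[
\psi_t'P_K\psi_t\ge(1\pm a)\psi_{t+1}'P_K\psi_{t+1}+(1\mp a)y_t^2\,\psi_0'P_K\psi_0.
\]
The plus model forces $\psi_t\to0$, so $\sum_tu_t=-1$. Multiplying by $(1\pm a)^t$ and summing gives $(1\mp a)g^2+(1-a^2)\sum_t(1\pm a)^tu_t^2\le1$. Hence
\[
\sum_t(1-a)^tu_t^2\le\frac a{99},\qquad\sum_t(1+a)^tu_t^2\le3a.
\]
Split $\sum_tu_t$ into $t\le j$ and $t>j$, where $j=\lceil3/a\rceil$. We have $(1-a)^{-j}\le0.9^{-31}<27$ and $(1+a)^j\ge1.1^{30}>17$. The Cauchy--Schwarz inequality gives
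\[
1\le\sqrt{\frac{(1-a)^{-j}}{99}}+\sqrt{3(1+a)^{-j}}\le\sqrt{\frac{27}{99}}+\sqrt{\frac3{17}}<1,
\]
a contradiction. A stabilizer therefore identifies the model, and \eqref{test} proves (ii).

\subsection{Example 3: The exact constant}

The upper bound in (iii) follows from Theorem \ref{t2}(ii), since for fixed $n,m,b$ the preliminary stage takes $O(\log^2L)$ transitions.

For the lower bound, fix integers $T,m\ge2$ and a number $c\ge1$, and let $\gamma=1-1/\kappa$. Parametrize the Gaussian law by $\E\xi=\theta_1$ and $\E\xi^2=1+\theta_2$, with $\theta$ near zero. For $j=1,\dots,m$, put $\varphi_j=\pi j/(2m)$ and
\[
\zeta_j=\cos\varphi_j+\xi\sin\varphi_j,\qquad\tilde\zeta_j=-\sin\varphi_j+\xi\cos\varphi_j.
\]
The system has $m$ blocks driven by the same $\xi$. Block $j$ has one input and $2T+1$ states, which evolve by
\begin{gather*}
x\mapsto0,\qquad y_1\mapsto\sqrt{\gamma/2}\,\zeta_j(x+cu),\qquad\tilde y_1\mapsto\sqrt{\gamma/2}\,\tilde\zeta_j(x-cu),\\
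y_k\mapsto\sqrt\gamma\,\zeta_jy_{k-1},\qquad\tilde y_k\mapsto\sqrt\gamma\,\tilde\zeta_j\tilde y_{k-1}\qquad(2\le k\le T).
\end{gather*}
The Riccati solution is again diagonal. Formulas \eqref{split} and \eqref{gain} apply in block $j$, with
\[
v=\sum_{k=1}^T(\gamma\,\E\zeta_j^2)^k,\qquad\tilde v=\sum_{k=1}^T(\gamma\,\E\tilde\zeta_j^2)^k.
\]
Put $S_0=\sum_{k=1}^T\gamma^k$, $S_1=\sum_{k=1}^Tk\gamma^k$ and $H_0=1+c^2S_0$. At $\theta=0$, we have $\|P\|=1+S_0<\kappa$. For $\theta$ near zero, the system thus belongs to the class with $b=2c^2$. Since $\E\zeta_j^2-\E\tilde\zeta_j^2=2\theta_1\sin2\varphi_j-\theta_2\cos2\varphi_j$, we have
\[
k_j^*(\theta)=-\frac{cS_1}{H_0}\Big(\theta_1\sin2\varphi_j-\frac{\theta_2}2\cos2\varphi_j\Big)+O(|\theta|^2).
\]
Let $k_j$ be the corresponding entry of the learned gain. The matrix $H$ is diagonal, so \eqref{onestep} gives
\[
\cE(K)\ge\frac{H_0+O(|\theta|)}\kappa\max_j\big(k_j-k_j^*(\theta)\big)^2.
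\]

We use the local asymptotic minimax theorem \cite[Theorem 8.11]{vdv}. Suppose that a model is differentiable in quadratic mean at zero, with nonsingular Fisher information $\mathcal I$, and that $\psi(\theta)$ has derivative $\dot\psi$ at zero. For any estimators $\hat\psi_N$ and any nonnegative loss $\Lambda$ with symmetric convex sublevel sets, the theorem states that
\[
\sup_{E\text{ finite}}\ \liminf_{N\to\infty}\ \max_{h\in E}\ \E_{h/\sqrt N}\,\Lambda\big(\sqrt N(\hat\psi_N-\psi(h/\sqrt N))\big)\ge\E\Lambda(\dot\psi Z),\qquad Z\sim\mathcal N(0,\mathcal I^{-1}).
\]
Randomized estimators are included by attaching an independent uniform variable to each observation.

In our Gaussian model, $\mathcal I^{-1}$ is the covariance of $(\xi,\xi^2)$, namely $\mathrm{diag}(1,2)$. Apply the theorem to $\psi=(k_j^*)_j$ and a truncated squared maximum norm, and then remove the truncation. This yields
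\begin{align*}
\liminf_{N\to\infty}N\mathfrak R_N&\ge\frac{c^2S_1^2}{\kappa H_0}\,\E\max_j\Big(Z_1\sin2\varphi_j-\frac{Z_2}2\cos2\varphi_j\Big)^2\\
&\ge\frac32\cdot\frac{c^2S_1^2}{\kappa(1+c^2S_0)}\cos^2\frac\pi{2m}.
\end{align*}
The last step uses $\E(Z_1^2+Z_2^2/4)=3/2$ and the fact that every angle is within $\pi/(2m)$ of some $2\varphi_j$ modulo $\pi$. As $T\to\infty$, we have $S_0\to\kappa-1$ and $S_1\to\kappa(\kappa-1)$. Letting $c,m,T\to\infty$ gives $\frac32\kappa(\kappa-1)$ and completes the proof of Theorem \ref{t4}. \qed

\section{Conclusion}

For stabilizable systems with one Gaussian multiplicative noise and positive definite weights, policy iteration needs neither exact expectations, nor the system matrices, nor an initial stabilizer. Its relative excess cost has the optimal worst-case order $\kappa^2/N$, and it attains the asymptotic minimax constant $\frac32\kappa(\kappa-1)$ taken over all dimensions and coefficient bounds. With a fixed number of noises of bounded kurtosis, the leading term is still independent of the dimension. These results rely on chosen probes and exact state observations. We have not treated learning from a single trajectory or with measurement noise, and we have not determined the optimal length of the preliminary stage.

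\end{document}
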